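# The Cost of Certifying Optimality for Polynomial Stochastic Constraints by Interval Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods can certify lower bounds on the maximum satisfaction probability of a polynomial stochastic constraint. We determine how many boxes are needed, in the worst case, to certify an *upper* bound within $\epsilon$ of that maximum. Fix $n$ parameters ranging over a box and $m$ random variables whose density is bounded and decays sufficiently fast. Suppose that, for every parameter, each atom has degree between $1$ and $d$ in the random variables. The answer is $\Theta(\epsilon^{-(m-1)-\max\{n,\,d(n-1)\}})$, with an extra factor $\log(1/\epsilon)$ exactly when $n=d=2$. Certifying a lower bound takes only $O(\epsilon^{-(m-1)})$ boxes. We also find the exact worst-case rate when the objective falls off at least quadratically from its maximizer. For $n\ge2$ the exponent still grows linearly with $d$, even if the objective is a strongly concave quadratic and boxes are replaced by arbitrary convex cells. The matching algorithm rests on sharp regularity estimates. The same technique shows that satisfaction probabilities are differentiable almost everywhere for every distribution.

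## 1 Introduction

Constraint solvers are useful in verification because their answers come with evidence. For a stochastic constraint $\varphi(x,y)$, with parameters $x\in D\subset\mathbb R^n$ and random variables $y\in\mathbb R^m$, the answer is the largest value $V^*$ of the satisfaction probability $V(x)$. Li, Wu, Xia, Yang and Zhan [1] search for a good parameter by stochastic gradient descent and then pack boxes into its satisfaction region. This certifies a lower bound on $V^*$. As they point out, the accompanying upper bound holds only at the chosen parameter, so it does not prove that this parameter is nearly optimal.

In this paper, we determine what it costs to close that gap with interval methods. We count the boxes in $(x,y)$-space that must be refuted to prove $V\le V^*+\epsilon$ throughout $D$. Let $d$ bound the degree of the atoms in $y$. Suppose that $V^*-V(x)\ge c\|x-x^*\|^\gamma$, where $\gamma=\infty$ means that no such condition is imposed. Under the two assumptions of Section 2, and for $\gamma\in\{2,4,6,\dots\}\cup\{\infty\}$, the worst-case number of boxes is

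$$
\Theta\Big(\epsilon^{-(m-1)}\,\Psi\big(\epsilon^{-(d-1/\gamma)}\big)\Big),\qquad
\Psi(R):=\begin{cases}R\log(2+R)&\text{if } n=d=2,\\ R^{\max\{n-1,\;n/d\}}&\text{otherwise.}\end{cases}\tag{1}
$$

Theorem 1 proves the lower bound and Theorem 5 the upper bound.

For example, let $n=2$, $m=1$, and let $d\ge4$ be even. There is a constraint with four atoms, uniform noise and $V(x)=(1-\|x\|^2)/2$. One box proves $V^*\ge1/2$, but proving $V^*\le1/2+\epsilon$ takes $\Theta(\epsilon^{-(d-1/2)})$ boxes. Smoothness of the objective therefore does not control the cost of certification.

The upper bound requires us to revisit the absolute continuity theorem of [1]. That theorem fails as stated when $n\ge2$. We prove the consequence for which it was intended, differentiability almost everywhere, and give a sharp quantitative replacement.

**Related Work.** Gao and Fränzle [2] solve continuous stochastic SMT problems by interval constraint propagation. Semidefinite relaxations give upper bounds of a different kind [3], to which our lower bounds do not apply.

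In deterministic optimization, the accumulation of boxes near an optimum is called the *cluster problem* [4,5]. First-order bounds need about $\epsilon^{-n/2}$ boxes near a nondegenerate optimum, and second-order bounds remove this power. Munos [6] bounds the cost of optimistic search by packing near-optimal sets. Bachoc, Cesari and Gerchinovitz [7] characterize the cost of certified Lipschitz optimization by an integral. Our counting follows these ideas.

For a fixed parameter, a grid gives $O(\epsilon^{-(m-1)})$ boxes. This is a standard argument, closely related to the one-dimensional case of the semialgebraic regularity lemma [8]. Combining it with Hölder continuity and the packing argument gives (1) with $R^n$ in place of $\Psi(R)$. We lower this by a power of $R$, unless $d=1$, and prove that no further improvement is possible. We know of no earlier lower bound for this problem.

Differentiability of probability functions is usually proved for particular distributions under constraint qualifications, as in [9]. Distribution functions are differentiable almost everywhere because they are monotone [10]. The exponent $d/(d-1)$ in Corollary 1 is the one that Parusiński and Rainer obtained for roots of polynomials [11]. Lemma 2 adapts the use of complex roots along lines in the analysis of subdivision algorithms [12].

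**Paper Organization.** Section 2 defines certificates. Section 3 constructs the hard instances, and Section 4 develops the regularity estimates. Section 5 gives the matching algorithm. Section 6 treats regular optima and a benchmark of [1], and Section 7 concludes. Two proofs are deferred to the appendices.

## 2 Preliminaries

**Basic Notations.** A *box* is a product of intervals. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. Constants $c,C>0$, including those in asymptotic notation, may depend on the instance but not on $\epsilon$ or other scale parameters. We take $\epsilon$ sufficiently small and set $1/\infty=0$.

**Problem Formulation.** As in [1], the formula $\varphi$ is built with $\wedge$ and $\vee$ from finitely many polynomial atoms $P_l(x,y)\ge0$. The random vector $y$ has law $\mu$ and density $f$. We put

$$V(x):=\mu\{y:\varphi(x,y)\},\qquad V^*:=\max_{x\in D}V(x).$$

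**Assumption 1.** The domain $D$ is a compact box with nonempty interior. For every $x\in D$, each $P_l(x,\cdot)$ has degree at least $1$ and at most $d$.

**Assumption 2.** We have $\mu\le C\mu_0$, where $\mu_0$ is the measure with density $(1+\|y\|^2)^{-m-1}$.

Positive degree is also assumed in [1], and it makes $V$ continuous. Assumption 2 holds for uniform, normal and exponential distributions. An instance has *growth order* $\gamma\in[2,\infty)$ if $V^*-V(x)\ge c\|x-x^*\|^\gamma$ on $D$ for some $x^*$. By convention, every instance has growth order $\infty$.

**Definition 1 (Optimality Certificate).** An *$\epsilon$-certificate* is a Borel set $F\subseteq D\times\mathbb R^m$ on which $\varphi$ is false and whose fibres $F_x=\{y:(x,y)\in F\}$ satisfy

$$1-\mu(F_x)\le V^*+\epsilon\qquad\text{for all }x\in D.$$

We write $N(\epsilon)$ for the least number of boxes whose union is an $\epsilon$-certificate.

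*Remark 1.* The boxes may overlap, and one box may serve many parameters. Thus $N(\epsilon)$ bounds the work of every solver that discards boxes and bounds $V$ by the remaining mass, whatever its tests and branching rules. A slab removed by contraction counts as a box. The definition does not cover reasoning about $V$ itself, such as symbolic integration.

We use quantifier elimination over the reals and the following three known facts.

- **(F1)** Let $p$ be a nonzero polynomial of degree at most $d$, and let $B\subset\mathbb R^m$ be a convex body. Then $\operatorname{vol}\{y\in B:|p(y)|\le\delta\sup_B|p|\}\le4m\,\delta^{1/d}\operatorname{vol}(B)$. This is the Remez inequality of [13].
- **(F2)** Cut each axis of $\mathbb R^m$ into $M$ intervals. A nonzero polynomial has zeros in at most $CM^{m-1}$ closed cells of the resulting grid, where $C$ depends only on $m$ and the degree. This is the bound of [14] on sign conditions over a variety of dimension at most $m-1$, applied to the grid hyperplanes.
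- **(F3)** Let $(A_\theta)_{\theta\in\mathbb R^p}$ be a semialgebraic family of subsets of $\mathbb R^m$. There is a $C$ such that, for every $\eta$, the set $\{\theta:\mu_0(A_\theta)\ge\eta\}$ meets every line in at most $C$ intervals or points. Indeed, $\mu_0(A_\theta)$ is the volume of a fibre of a semialgebraic family. It is therefore definable in $\mathbb R_{\mathrm{an},\exp}$ [15], which is o-minimal [16].

## 3 Proving Lower Bounds via Cancelling Boundaries

We build a satisfaction region with two rapidly moving boundaries. The probability gained at one is lost at the other. The objective does not register this motion, but a certificate must follow it.

**Construction.** Let $a=1/(4n)$ and $D=[-a,a]^n$. Put $g(x)=\|x\|^\gamma$ for even $\gamma$, and $g=0$ for $\gamma=\infty$. Define

$$s(y)=\sum_{i=1}^m y_i-\tfrac12,\qquad t(x)=\sum_{i=1}^n(x_i+x_i^2),$$

$$\varphi:=\big(y_1\ge g(x)\ \wedge\ s(y)^d\ge t(x)\big)\ \vee\ \big(-y_1\ge g(x)\ \wedge\ s(-y)^d\le t(x)\big).\tag{2}$$

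This formula satisfies Assumption 1. Throughout the section, let

$$\rho=\epsilon^{1/\gamma},\qquad W=[\tfrac14,\tfrac34]\times[-\tfrac14,\tfrac14]^{m-1}.$$

**Lemma 1.** Suppose that $\mu$ is invariant under $y\mapsto-y$ and that $\mu\{0\le y_1\le v\}\le v$ for $0\le v\le1/16$. Then the following hold, also if $t$ is replaced by any other polynomial.

1. $V(x)=\mu\{y_1\ge g(x)\}$ and $V^*=1/2$.
2. On $D\times W$, the formula is false exactly when $s(y)^d<t(x)$.
3. For every $\epsilon$-certificate $F$ and every $x\in\rho D$, the false points outside $F_x$ have mass at most $2\epsilon$.

*Proof.* Since $g\ge0$, the two disjuncts overlap in a null set. After the second is reflected, they partition $\{y_1\ge g(x)\}$ up to a null set. This proves the first claim. The second follows from $g\le1/16$. The mass in the third is $1-V(x)-\mu(F_x)\le V^*-V(x)+\epsilon$, and $V^*-V(x)\le g(x)\le\epsilon$ on $\rho D$. ∎

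We need two volume estimates:

$$\operatorname{vol}\{y\in W:\sigma\le s(y)<\sigma'\}\ge(4m)^{1-m}(\sigma'-\sigma)\quad\text{for }0\le\sigma<\sigma'\le\tfrac18,\tag{3}$$

$$\operatorname{vol}\{x\in\rho D:t(x)\in J\}\ge c\rho^{n-1}\operatorname{vol}(J)\quad\text{for Borel }J\subseteq[0,a\rho/2].\tag{4}$$

For (3), fix $|y_i|\le1/(8m)$ for $i\ge2$ and vary $y_1$. For (4), fix $|x_i|\le a\rho/(8n)$ for $i\ge2$. As $x_1$ crosses $[-a\rho,a\rho]$, the value of $t$ crosses $[0,a\rho/2]$. Moreover, every partial derivative of $t$ lies in $[1/2,3/2]$ on $D$.

**Theorem 1 (Lower Bound).** Let $n,m,d\ge1$ and $\gamma\in\{2,4,\dots\}\cup\{\infty\}$. Let $y$ be uniform on $[-1,1]^m$ or standard normal. Then instance (2) has a real analytic objective of growth order $\gamma$, and

$$N(\epsilon)=\Omega\Big(\epsilon^{-(m-1)}\,\Psi\big(\epsilon^{-(d-1/\gamma)}\big)\Big).$$

*Proof.* The claims about $V$ follow from Lemma 1. In the uniform case, $V=(1-g)/2$.

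**Step 1: A layer that must be covered.** Let $f\ge f_0>0$ on $W$. Set $A=3(4m)^{m-1}/f_0$ and $w=A\epsilon$. Where $t(x)>0$, write $u(x)=t(x)^{1/d}$. Define

$$G=\{x\in\rho D:(2w)^d\le t(x)\le8^{-d}\},\qquad \mathcal L=\{(x,y)\in G\times W:u(x)-w\le s(y)<u(x)\}.$$

The formula is false on $\mathcal L$. By (3), the fibre of $\mathcal L$ over any $x\in G$ has volume at least $3\epsilon/f_0$. By Lemma 1, a certificate covers volume at least $\epsilon/f_0$ of that fibre.

**Step 2: The contribution of one box.** Suppose that a box of the certificate contains two points $(x,y)$ and $(x',y')$ of $\mathcal L$. Let $\hat x$ be the coordinatewise minimum of $x,x'$, and let $\hat y$ be the coordinatewise maximum of $y,y'$. The box also contains $(\hat x,\hat y)\in D\times W$, so $s(\hat y)^d<t(\hat x)$. Since $s$ and $t$ increase in every coordinate,

$$0<u(x)-w\le s(y)\le s(\hat y)<u(\hat x)\le u(x).$$

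It follows that

$$\|\hat y-y\|_1\le w,\qquad \|x-\hat x\|_1\le2\big(u(x)^d-u(\hat x)^d\big)\le2d\,w\,u(x)^{d-1}.$$

The same inequalities hold for $(x',y')$. In particular, $|u(x)-u(x')|\le w\le u(x)/2$.

Thus $u$ varies by a bounded factor on the part of $\mathcal L$ inside the box. That part has extent $O(w)$ in each $y$-coordinate and $O(wu^{d-1})$ in each $x$-coordinate. The integral of $u^{-n(d-1)}$ over it is therefore $O(\epsilon^{m+n})$.

**Step 3: Counting.** Integrate $u^{-n(d-1)}$ over the covered part of $\mathcal L$. Put $b=\min\{a/2,8^{-d}\}$ and $R=\rho/\epsilon^d$. Steps 1 and 2, together with (4), give

$$N(\epsilon)\ge c\,\epsilon^{1-m-n}\rho^{n-1}\int_{(2w)^d}^{b\rho}\tau^{-n(1-1/d)}\,d\tau=c\,\epsilon^{1-m}R^{n-1}\int_{(2A)^d}^{bR}v^{-n(1-1/d)}\,dv.$$

Here $R=\epsilon^{-(d-1/\gamma)}$ tends to infinity. The last integral has order $R^{1-n+n/d}$, $\log R$ or $1$, according as $(n-1)(d-1)$ is $0$, $1$ or larger. ∎

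For even $d$, the single box $\{y_1\ge0\}$ certifies the exact value $V(0)=1/2$. The whole difficulty lies in excluding better parameters.

**Beyond Boxes.** For $n\ge2$, the dependence on $d$ survives rotations, linear relaxations and polynomial enclosures of any fixed degree. The next theorem makes this precise. Its last part shows that Assumption 2 cannot simply be dropped.

**Theorem 2.** Let $n\ge2$ and $\gamma=2$. In parts 1 and 2, let $y$ be distributed as in Theorem 1.

1. An $\epsilon$-certificate for (2) that is a union of convex sets uses $\Omega(\epsilon^{-(d-1)(n-1)/2})$ of them.
2. Fix $k\ge1$, let $n=2$, and replace $t$ by $x_2-x_1^{k+1}$. An $\epsilon$-certificate defined in $D\times\mathbb R^m$ by a Boolean combination of polynomial inequalities of degree at most $k$ in $x$ uses $\Omega(\epsilon^{1/2-d/(k^2+k)})$ polynomials.
3. Let $m=d=1$, and let $(N_j)_{j\ge1}$ be any computable sequence of integers. There is a density with computable interval masses for which (2) has $V(x)=\frac12-\frac14\|x\|^2$ and $N(2^{-j-4})\ge N_j$ for all $j$.

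The proof is in Appendix A. The instance in part 3 satisfies all three assumptions of [1]. Those assumptions therefore imply no computable rate for $N(\epsilon)$.

## 4 Bounding Boundary Motion by Roots on Coordinate Lines

### 4.1 Arbitrary Distributions

In [1], a function is called absolutely continuous if its oscillations have a small sum over every finite disjoint family of rectangles of small total volume. Theorem 2 of [1] asserts this property for $1-V$.

For $n\ge2$, only constant functions on $D$ have it. Indeed, an axis-parallel segment lies in a rectangle of arbitrarily small volume, so the function must be constant on every such segment. A counterexample is $y\le x_1$ with $y$ uniform on $[0,1]$ and $D=[0,1]^n$, where $V=x_1$. Restricting the definition to cubes does not help: $k$ disjoint cubes of side $1/(2k)$ have total oscillation $1/2$ and total volume tending to zero.

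The following construction recovers differentiability and will also drive the upper bound. For $z\in\mathbb R^n$, consider all the univariate polynomials

$$\xi\mapsto\partial_x^\alpha P_l(z_1,\dots,z_{i-1},\xi,z_{i+1},\dots,z_n,y)$$

that are not identically zero. Let $Z_i(z,y)$ be the set of real parts of their complex roots. This set has bounded size and does not depend on $z_i$. Let $d_x\ge1$ bound the degrees of the atoms in $x$, and put

$$E_i(z,h):=\{y:\operatorname{dist}(z_i,Z_i(z,y))\le2nd_xh\}.$$

These sets form a semialgebraic family.

**Lemma 2.** Let $h>0$. Suppose that $P_l(\cdot,y)$ is not identically zero and vanishes at some $x$ with $\|x-z\|_\infty\le h$. Then $y\in E_i(z,h)$ for some $i$.

*Proof.* Write $p=P_l(\cdot,y)$. Choose $\beta$ to maximize $|\partial^\beta p(z)|(2nh)^{|\beta|}$; the maximum is positive. If $\beta=0$, Taylor's formula gives $|p(x)-p(z)|\le(e^{1/2}-1)|p(z)|<|p(z)|$, which contradicts $p(x)=0$.

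Hence $\partial^\beta p=\partial_iQ$ for some $i$ and some derivative $Q$ of $p$ of order $|\beta|-1$. By maximality, $\partial_iQ(z)\ne0$ and $|Q(z)|\le2nh|\partial_iQ(z)|$.

Restrict $Q$ to the line through $z$ in direction $i$. Either $z_i$ is a root, or the logarithmic derivative $\sum_\zeta(z_i-\zeta)^{-1}$ has modulus at least $1/(2nh)$. In both cases some root $\zeta$ lies within $2nd_xh$ of $z_i$. ∎

**Theorem 3 (Differentiability).** For every polynomial formula and every Borel probability measure $\mu$, the function $V$ is differentiable at almost every point of $\mathbb R^n$.

*Proof.* If $\varphi(x,y)$ and $\varphi(z,y)$ differ, some nonzero $P_l(\cdot,y)$ vanishes on the segment from $z$ to $x$. Lemma 2 gives

$$|V(x)-V(z)|\le\sum_i\mu\big(E_i(z,\|x-z\|_\infty)\big).$$

Fix a line in direction $i$. For $z$ on this line, $\lambda(J):=\int\#(Z_i(z,y)\cap J)\,d\mu(y)$ is a finite Borel measure on $\mathbb R$ that does not depend on $z$. It satisfies

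$$\mu(E_i(z,h))\le\lambda\big([z_i-2nd_xh,\ z_i+2nd_xh]\big).$$

By Lebesgue's differentiation theorem, the right side is $O(h)$ as $h\to0$ for almost every $z_i$. The left side is Borel in $z$ and monotone in $h$, so Fubini's theorem applies. It shows that $\limsup_{x\to z}|V(x)-V(z)|/\|x-z\|$ is finite for almost every $z$. By Stepanov's theorem [17, 3.1.9], a function is differentiable at almost every point where this upper limit is finite. ∎

### 4.2 Bounded Densities

For a closed box $X\subseteq D$, define the *swept set*

$$U(X):=\{y:P_l(x,y)=0\text{ for some }l\text{ and some }x\in X\}.$$

Its mass bounds the oscillation of $V$ on $X$. Unlike the oscillation, it is unaffected by the cancellation in (2). Call $X$ *$\eta$-active* if $\mu(U(X))\ge\eta$. From now on, we rescale $D$ to $[0,1]^n$.

**Theorem 4 (Counting Active Cubes).** Under Assumptions 1 and 2, let $X_0\subset\mathbb R^n$ be an axis-parallel cube of side $\rho$, and let $\eta>0$.

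1. Every closed box $X\subseteq D$ satisfies $\mu(U(X))\le C(\operatorname{diam}X)^{1/d}$.
2. If $d\ge2$, at most $C(\rho/h)^{n-1}(h/\eta^d)^{1/(d-1)}$ dyadic cubes of side $h$ in $X_0\cap D$ are $\eta$-active.
3. If $R=\rho/\eta^d\ge1$, then $X_0\cap D$ contains $O(\Psi(R))$ $\eta$-active dyadic cubes in total.

The proof is in Appendix B. Part 1 alone would allow all $R^n$ cubes of side $\eta^d$ to be active. Part 2 says that only $O(R^{n-1})$ of them are.

**Corollary 1.** Under Assumptions 1 and 2, $V$ is Hölder continuous with exponent $1/d$. If $d\ge2$, then

$$\operatorname{vol}\{x\in D:\|\nabla V(x)\|>L\}\le CL^{-d/(d-1)}\qquad\text{for all }L>0.$$

Both exponents are optimal.

*Proof.* The first claim follows from part 1 of Theorem 4. If $\|\nabla V(x)\|>L$, every dyadic cube of sufficiently small side $h$ that contains $x$ is $Lh$-active. By part 2, the $Lh$-active cubes of side $h$ have total volume at most $CL^{-d/(d-1)}$. Now apply Fatou's lemma. For optimality, take $y^d\le x_1$ with $y$ uniform on $[0,1]$, so that $V=x_1^{1/d}$. ∎

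## 5 Algorithm and Complexity Analysis

**Bounds on One Cube.** Cut each $y$-axis into $M$ intervals of equal mass under the standard Cauchy distribution. Assumption 2 implies $f(y)\le C\prod_i(1+y_i^2)^{-1}$, so every grid cell has $\mu$-mass $O(M^{-m})$.

Call a closed cell $Y$ *free for $X$* if it is disjoint from $U(X)$. We use an exact test for this condition. By quantifier elimination, the test is a fixed Boolean combination of polynomial inequalities in the endpoints.

No atom vanishes on $X\times Y$ when $Y$ is free, so $\varphi$ is constant there. Let $\underline B(X)$ be the mass of the free cells on which $\varphi$ is true. Let $\overline B(X)$ be one minus the mass of those on which it is false. Then

$$\underline B(X)\le V(x)\le\overline B(X)\qquad\text{for all }x\in X.$$

The gap $\Delta(X):=\overline B(X)-\underline B(X)$ is the mass of the cells that are not free.

**Lemma 3.** Under Assumptions 1 and 2, there is an $M=O(1/\epsilon)$ such that every closed box $X\subseteq D$ satisfies $\Delta(X)\le\mu(U(X))+\epsilon/2$. Moreover, the free cells can be merged into $O(\epsilon^{-(m-1)})$ boxes, each with a constant truth value.

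*Proof.* By quantifier elimination, the boundary $\partial U(X)$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $X$. By (F2), it meets $O(M^{m-1})$ cells. Their total mass is $O(1/M)$, which is at most $\epsilon/2$ for a suitable $M=O(1/\epsilon)$. Every other cell that is not free is contained in $U(X)$.

In each of the $M^{m-1}$ columns in direction $y_1$, merge the maximal runs of free cells. Adjacent free cells share a face and hence a truth value. A run either reaches the end of its column or is followed by a cell that meets $\partial U(X)$. There are therefore $O(M^{m-1})$ runs. ∎

Taking $X$ to be a single maximizer shows that $O(\epsilon^{-(m-1)})$ boxes certify a lower bound within $\epsilon$ of $V^*$. For the upper bound, we use the classical best-first scheme of Moore and Skelboe [18].

**Algorithm 1** (input: $\varphi$, $\mu$, $\epsilon$).

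1. Start with the list $\{D\}$.
2. Select a cube $X$ in the list with the largest value $\overline B(X)$.
3. If $\Delta(X)>\epsilon$, replace $X$ by its $2^n$ dyadic children and go to line 2.
4. Return any $x^+\in X$ and the interval $[\underline B(X),\overline B(X)]$. Also return all boxes $X'\times Y$, where $X'$ is in the list and $Y$ is one of its merged false boxes.

**Theorem 5 (Matching Upper Bound).** Under Assumptions 1 and 2, suppose that the instance has growth order $\gamma\in[2,\infty]$. Algorithm 1 returns an interval of length at most $\epsilon$ containing both $V(x^+)$ and $V^*$. Its boxes form an $\epsilon$-certificate, and their number is

$$O\Big(\epsilon^{-(m-1)}\,\Psi\big(\epsilon^{-(d-1/\gamma)}\big)\Big).$$

The algorithm does not need to know $\gamma$.

*Proof.* The list always covers $D$, so the selected cube satisfies $\overline B(X)\ge V^*$. On termination, every listed cube $X'$ satisfies

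$$\overline B(X')\le\overline B(X)\le\underline B(X)+\epsilon\le V(x^+)+\epsilon\le V^*+\epsilon.$$

This proves correctness.

Now suppose that $X$ is split. Put $\eta_j=2^{j-1}\epsilon$, and choose $j\ge0$ with $2\eta_j<\Delta(X)\le4\eta_j$. Note that $\eta_j<1$. By Lemma 3, $\mu(U(X))\ge\Delta(X)/2$, so $X$ is $\eta_j$-active.

Every $x\in X$ satisfies $V^*-V(x)\le\Delta(X)\le4\eta_j$. Hence $X$ lies in a cube of side $C\eta_j^{1/\gamma}$ that depends only on $j$, where we take $C\ge1$. By Theorem 4, the number of splits is

$$O\Big(\sum_{j:\,\eta_j<1}\Psi\big(C\eta_j^{-(d-1/\gamma)}\big)\Big)=O\Big(\Psi\big(\epsilon^{-(d-1/\gamma)}\big)\Big),$$

because the terms decrease geometrically. Each split creates $2^n$ cubes, and each cube contributes $O(\epsilon^{-(m-1)})$ boxes. ∎

Theorems 1 and 5 together prove (1).

## 6 Case Study: Regular Optima

For $d\ge2$, the atoms of (2) are singular at the optimum. When there is no such singularity, the degree disappears from the exponent and the familiar cluster factor remains.

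**Proposition 1.** Under Assumption 1, let $f$ be bounded with compact support. Suppose that:

1. $V^*-V(x)=\Theta(\|x-x^*\|^2)$ on $D$ for an interior point $x^*$;
2. $\nabla_yP_l(x^*,y)\ne0$ at every zero of every $P_l(x^*,\cdot)$ in the support of $f$;
3. near some point $(x^*,y^0)$, the density is bounded away from zero and $\varphi$ is equivalent to one atom $P\ge0$, where $P$ vanishes at that point but none of its $n+m$ first partial derivatives does.

Then $N(\epsilon)=\Theta(\epsilon^{-(m-1)-n/2})$.

*Proof.* By condition 2 and the implicit function theorem, $\mu(U(X))=O(\operatorname{diam}X)$ for cubes in a fixed neighbourhood of $x^*$. Consider the proof of Theorem 5. For small $\eta_j$, the split cubes of index $j$ lie within $O(\eta_j^{1/2})$ of $x^*$ and have side $\Omega(\eta_j)$. There are $O(\eta_j^{-n/2})$ of them. The remaining indices contribute $O(1)$ splits by Theorem 4. This gives the upper bound.

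For the lower bound, work in a small box around $(x^*,y^0)$. Reflect coordinates so that all partial derivatives of $P$ lie between two positive constants there. Consider the layer

$$\|x-x^*\|\le\sqrt\epsilon,\qquad -A\epsilon\le P(x,y)<0.$$

Its fibres have volume at least $cA\epsilon$, and a certificate misses only $O(\epsilon)$ of each. For a large constant $A$, the covered volume is thus $\Omega(\epsilon^{1+n/2})$.

If two points of the layer lie in one false box, their coordinatewise maximum also satisfies $P<0$. The two points are then within $O(\epsilon)$ of each other. So one box covers volume $O(\epsilon^{n+m})$ of the layer. ∎

The benchmark $\Phi_1$ of [1] has $n=m=1$ and

$$V(x)=\tfrac12\max\Big\{0,\ \sqrt{1-x^2}-\min\big\{\tfrac12,\tfrac{x+1}2\big\}\Big\}.$$

Its unique maximizer is $x^*=-1/\sqrt5$, where $V''<0$. Proposition 1 applies with $y^0=2/\sqrt5$ and $P=1-x^2-y^2$. One interval gives the exact lower bound, whereas an $\epsilon$-certificate takes $\Theta(\epsilon^{-1/2})$ boxes.

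## 7 Conclusion

Under Assumptions 1 and 2, we determined the worst-case number of boxes needed to turn the one-sided guarantee of [1] into a proof of near-optimality. With two or more parameters, the exponent grows linearly with the degree in the random variables, even for a strongly concave quadratic objective. The bounds are asymptotic in $\epsilon$, and we have not optimized their dependence on the instance. The exact exponent for convex cells remains open, since Theorem 2 gives only a lower bound.

## A Proof of Theorem 2

We use the notation of Section 3, with $\rho=\sqrt\epsilon$.

**Step 1: Reduction to one slice.** Suppose that $w>0$ and $h=w^d$ satisfy

$$\mu(\Lambda)\ge3\epsilon\quad\text{and}\quad h\le a\rho/4,\qquad\text{where }\Lambda:=\{y\in W:0\le s(y)\le w\}.$$

For the distributions of Theorem 1, estimate (3) allows $w=A\epsilon$. Put

$$T=\{x\in\rho D:h<t(x)\le2h\}.$$

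The formula is false on $T\times\Lambda$. By Lemma 1, an $\epsilon$-certificate $F$ satisfies $\mu(F_x\cap\Lambda)\ge\mu(\Lambda)/3$ for every $x\in T$. By Fubini's theorem, there is a $y\in\Lambda$ whose slice $F^y=\{x:(x,y)\in F\}$ satisfies

$$\operatorname{vol}(F^y\cap T)\ge\tfrac13\operatorname{vol}(T),\qquad F^y\subseteq\{t>0\}.\tag{5}$$

The inclusion holds because $t(x)>s(y)^d\ge0$ on $F^y$.

**Step 2: Convex cells.** Slices of convex sets are convex. If one such slice contains $x,x'\in T$, then

$$0<t\Big(\frac{x+x'}2\Big)=\frac{t(x)+t(x')}2-\frac{\|x-x'\|^2}4\le2h-\frac{\|x-x'\|^2}4.$$

Its intersection with $T$ thus has diameter at most $\sqrt{8h}$. Every line in direction $x_1$ meets $T$ in length at most $2h$, so this intersection has volume $O(h^{(n+1)/2})$.

By (4), $\operatorname{vol}(T)\ge c\rho^{n-1}h$. By (5), the number of cells is therefore at least

$$c_n(\epsilon/h)^{(n-1)/2},\tag{6}$$

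where $c_n>0$ depends only on $n$. Taking $h=(A\epsilon)^d$ proves part 1.

**Step 3: Cells of degree $k$.** Now $t=x_2-x_1^{k+1}$. For each $|x_1|\le a\rho$, the vertical segment $0\le t\le2h$ lies in $\rho D$ and meets $T$ in length $h$. Its lower endpoint is outside $F^y$.

By (5), the segment meets $F^y$ for a set of $x_1$ of measure at least $2a\rho/3$. For each such $x_1$, one of the nonzero polynomials $p(x_1,x_2)$ that define $F^y$ must vanish on the segment.

Scale $p$ so that its largest coefficient has modulus $1$. Its gradient is bounded on $D$, so $|p(x_1,x_1^{k+1})|\le Ch$ at these values of $x_1$. The exponents $i+(k+1)j$ with $i+j\le k$ are distinct. Hence $p(x_1,x_1^{k+1})$ has the same coefficients as $p$ and has degree at most $k^2+k$. Its supremum norm on $[-1,1]$ is therefore bounded below by a constant depending only on $k$.

By (F1), each $p$ accounts for a set of $x_1$ of measure $O(h^{1/(k^2+k)})$. So $\Omega(\rho\,h^{-1/(k^2+k)})$ polynomials are needed. Taking $h=(A\epsilon)^d$ proves part 2.

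**Step 4: Unbounded densities.** Put $\epsilon_j=2^{-j-4}$. Choose a computable sequence of positive rationals $w_j$ such that

$$w_j\le a\sqrt{\epsilon_j}/4,\qquad c_n(\epsilon_j/w_j)^{(n-1)/2}\ge N_j.$$

Let $\mu$ be the following mixture. The uniform law on $[-1,1]$ has weight $1/2$. For each $j\ge1$, the uniform law on $\{\frac12\le|y|\le\frac12+w_j\}$ has weight $2^{-j-1}$.

This law is symmetric and absolutely continuous. Truncating the mixture computes its interval masses to any precision. Lemma 1 gives $V=\frac12-\frac14\|x\|^2$. Finally, $\mu([\frac12,\frac12+w_j])\ge2^{-j-2}\ge3\epsilon_j$. So (6) applies with $\epsilon=\epsilon_j$ and $h=w_j$, which proves part 3. ∎

## B Proof of Theorem 4

**Step 1: The mass swept by one box.** Let $\delta=\operatorname{diam}X$, fix $z\in X$, and put $B_j=[-2^j,2^j]^m$ for $j\ge0$. By Assumption 1 and compactness,

$$\sup_{B_j}|P_l(z,\cdot)|\ge\sup_{B_0}|P_l(z,\cdot)|\ge c,$$

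uniformly in $z\in D$.

If $P_l(x,y)=0$ with $x\in X$ and $y\in B_j$, the mean value theorem gives $|P_l(z,y)|\le C\delta2^{jd}$. By (F1),

$$\operatorname{vol}(U(X)\cap B_j)\le C2^{j(m+1)}\delta^{1/d}.$$

The density of $\mu_0$ is at most $1$ on $B_0$ and is $O(2^{-2j(m+1)})$ outside $B_{j-1}$. Summing over $j$ gives

$$\mu_0(U(X))\le C(\operatorname{diam}X)^{1/d}.\tag{7}$$

Since $\mu\le C\mu_0$, this proves part 1.

**Step 2: Assigning a direction.** For a cube $X$ with centre $z$ and side $h$, put

$$U_i(z,h):=U(X)\cap E_i(z,h).$$

The set of $y$ for which some $P_l(\cdot,y)$ vanishes identically is null, by Assumption 1. By Lemma 2, the sets $U_i(z,h)$ cover the rest of $U(X)$.

Consequently, every $\eta$-active cube satisfies $\mu_0(U_i(z,h))\ge c_0\eta$ for some $i$, where $c_0>0$ is a constant. Call a cube with this property *$i$-heavy*.

**Step 3: Counting in one column.** Fix a column of dyadic cubes of side $h$ in direction $i$. Their centres lie on one line, at spacing $h$. The family $U_i(z,h)$ is semialgebraic. By (F3), the $i$-heavy cubes in the column form at most $C$ runs of consecutive cubes, with $C$ independent of the column, $h$ and $\eta$.

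Consider a run of $r$ cubes, and let $X'$ be their union. For fixed $y$, the set $Z_i(z,y)$ is the same for all centres in the column, and it has bounded size. So $y$ belongs to $E_i(z,h)$ for at most $C$ of these centres. Summing over the run and applying (7) to $X'$ gives

$$r\,c_0\eta\le\sum_z\mu_0(U_i(z,h))\le C\mu_0(U(X'))\le C(rh)^{1/d}.$$

For $d\ge2$, it follows that $r\le C(h/\eta^d)^{1/(d-1)}$. In each of the $n$ directions, at most $(\rho/h)^{n-1}$ columns contain a cube lying in $X_0$. This proves part 2.

**Step 4: Summing over side lengths.** Put $v=h/\eta^d$. By part 1, an $\eta$-active cube in $X_0$ has $c\le v\le R$. The possible values of $v$ form a geometric sequence of ratio $2$. At each value there are at most $(R/v)^n$ cubes. For $d=1$, their total is $O(R^n)=O(\Psi(R))$.

Let $d\ge2$. By the same bound, the values $v>R^{1-1/d}$ contribute $O(R^{n/d})$. By part 2, the remaining values contribute at most

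$$CR^{n-1}\sum_{c\le v\le R^{1-1/d}}v^{\frac1{d-1}-(n-1)}.$$

This is $O(R^{1/d})$ if $n=1$, is $O(R\log(2+R))$ if $n=d=2$, and is $O(R^{n-1})$ otherwise. In every case the total is $O(\Psi(R))$, which proves part 3. ∎
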